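\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rr}{rr}

\title{Pairwise Antisymmetry Needs Superpolynomial\\ Fermionic Neural Networks at Every Fixed Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pang, Yan and Lin proposed replacing the $O(N^3)$ Slater determinant of FermiNet by an $O(N^2)$ product over electron pairs, and observed that larger atoms then call for larger networks. We prove that at fixed depth this growth outweighs any polynomial saving. For the ground states of the harmonic trap and the Fermi gas in dimension $d\ge2$, and of highly charged closed-shell ions with Coulomb repulsion, pairwise networks need size $N^{(\log N)^{\Omega(1)}}$ to converge to the ground-state energy. This holds for any number of terms, arbitrary weights, and activations such as Tanh, ReLU and softmax. In the trap, Tanh networks with polynomial size and weights have energy error at least $\exp(-N^{o(1)})$, although one determinant is exact. If the pair factors see only two electrons, exact representation needs $2^{\Omega(N)}$ terms or a symmetric factor of pooling width $\Omega(N)$. The proofs rest on a grid of electrons that recovers a general determinant from the ground state.
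\end{abstract}

\section{Introduction}
Variational Monte Carlo needs antisymmetric wavefunctions that are both accurate and cheap to evaluate. FermiNet \citep{pfau} applies a determinant to the outputs of a shallow permutation-equivariant network. \citet{pang} keep the network and use a product over pairs instead, extending a construction of \citet{han}. The cost falls from $O(N^3)$ to $O(N^2)$, provided that the depth, the width and the number of terms stay fixed. Their experiments lose accuracy from boron onward, which they attribute to the capacity of the network.

Later work has settled much about universality. \citet{sortlet} showed by counting nodal cells that one continuous real Vandermonde product cannot represent all ground states, contrary to Theorem~2 of \citet{pang}. This obstruction can be removed. With suitable symmetric factors, $dN+1$ products suffice \citep{ye,fu}, and for $d\le3$ a single complex product is dense in the energy norm \citep{carleo}. None of these results bounds the size of the network, and \citet{carleo} leave the dependence on $N$ open.

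Known lower bounds concern other models. \citet{zweig} give a Jastrow wavefunction that needs exponentially many Slater determinants, and \citet{wang} treat sums of products of one-electron functions. \citet{huang} prove a non-constructive bound for backflow determinants, and \citet{syed} bound the pooling width of universal symmetric networks. To our knowledge, no superpolynomial bound was known for a pairwise Ansatz with a multilayer network.

In this paper, we prove such a bound for every fixed depth. It holds already for non-interacting ground states, and even if the network is given their exact orbitals. The obstruction is local, so ensembles and complex values do not remove it. Our main tool from elsewhere is the unbalanced rank method of \citet{lst} for arithmetic circuits, which \citet{af} extended to limits of circuits. That method applies to a determinant with $N^2$ free entries, whereas a ground state has only $dN$ variables, and in the one-dimensional trap it actually is a pairwise product. The new steps are to find a general determinant inside physical ground states for $d\ge2$, and to turn this into bounds on the number of terms and on the energy.

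\section{Preliminary}
Write $x=(x_1,\dots,x_N)\in\R^{dN}$ with $d\ge2$ fixed, and let $u_i,v_i$ be the first two coordinates of $x_i$. An ensemble of pairwise terms has the form
\begin{equation}\label{pair}
\Psi_{\rm pair}(x)=\sum_{k=1}^K\omega_k\prod_{i<j}F_k(x_i,x_j;\{x_{\setminus\{i,j\}}\}),
\end{equation}
where $F_k$ is antisymmetric in its first two arguments and symmetric in the others. The main example of \citet{pang} is $F=\phi_B(x_j;\{x_{\setminus j}\})-\phi_B(x_i;\{x_{\setminus i}\})$.

\textbf{Networks.} A \emph{network} is a sequence of units. Each unit is either an activation function of at most $2d$ arguments or a product of any number of arguments. Every argument, and the output, is an affine function of $x$ and of earlier units. The \emph{size} is the total number of arguments, and the \emph{depth} is the length of the longest chain of units. An \emph{architecture} is the set of networks obtained by varying all the affine coefficients.

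Activations may differ between units. We require them to be \emph{tame}, that is, definable in a fixed o-minimal structure containing $\exp$ and the restrictions of analytic functions to compact cubes \citep{dm,speissegger}. This allows Tanh, ReLU, GELU, step functions, division, roots, distances and all the orbitals below. Attention and sorting take constant depth. If the $F_k$ come from a FermiNet with a fixed number of layers, then \eqref{pair} has fixed depth and size $O(N^2(K+\text{width}))$.

We use three standard facts \citep[Section 4]{dm}.
\begin{itemize}
\item[(T1)] For each $n$, the domain of a tame function splits into finitely many tame cells, on each of which the function agrees locally with a $C^n$ function on an open set.
\item[(T2)] The boundary of a tame set has measure zero.
\item[(T3)] For a tame family of univariate functions there is a constant $C$ such that each member is $C^1$ and monotone on each of at most $C$ intervals, which cover its domain up to finitely many points.
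\end{itemize}

\textbf{Ground states.} We consider three closed-shell systems, indexed by an integer $Q=\Theta(N^{1/d})$.
\begin{itemize}
\item The \emph{trap} has $H=\frac12\sum_i(-\nabla_i^2+|x_i|^2)$. Its ground state is the Slater determinant of the orbitals $y^\alpha e^{-|y|^2/2}$, $|\alpha|\le Q$. The spectral gap is $1$.
\item The \emph{Fermi gas} has $H=-\frac12\sum_i\nabla_i^2$ on the torus $(\R/2\pi\mathbb Z)^d$. Its orbitals span the real trigonometric polynomials with frequencies of length at most $Q$.
\item The \emph{ion} of charge $Z$ has $d=3$ and, after rescaling, $H=\sum_i(-\frac12\nabla_i^2-|x_i|^{-1})+Z^{-1}\sum_{i<j}|x_i-x_j|^{-1}$. It has $N/2=1^2+\dots+(Q+1)^2$ electrons of each spin, and antisymmetry is imposed within each spin. At $Z=\infty$ its ground state is a product of two hydrogenic Slater determinants.
\end{itemize}
In each case the ground state $\Psi$ is real, and its energy $\E_0$ is a simple isolated eigenvalue. For the ion this holds for large $Z$ by perturbation theory \citep{kato}, which also gives $\Psi_Z\to\Psi_\infty$ in $L^2$. By elliptic regularity, $\Psi_Z$ is analytic away from collisions and the nucleus, and it converges there locally uniformly with all derivatives. We normalize $\Psi$ and write $\E(\psi)$ for the Rayleigh quotient.

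\textbf{A matrix of derivatives.} The following construction is due to \citet{lst}. A \emph{word} is a list $w=(w_1,\dots,w_n)$ of nonzero integers with both signs. At step $a$ we read a string $\sigma_a\in\{0,1\}^{|w_a|}$. Let $\sigma^+$ and $\sigma^-$ be the concatenations of the strings read at the positive and at the negative steps. They \emph{match} if one is a prefix of the other.

Matching is checked by a layered graph. Layer $a$ consists of the strings of length $|w_1+\dots+w_a|$, which record the unmatched end of the longer concatenation so far. Reading $\sigma_a$ at a vertex of layer $a-1$ either fails or leads to one vertex of layer $a$. Merge layers $0$ and $n$ into a single vertex. The graph then has
\[
m=1+\sum_{a=1}^{n-1}2^{|w_1+\dots+w_a|}
\]
vertices. Let $E_{a,\sigma}\in\{0,1\}^{m\times m}$ be the adjacency matrix of the edges that read $\sigma$ at step $a$. Matrices of different steps have disjoint supports.

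Suppose that $m^2$ variables of a function $f$ are \emph{marked} and labelled $Y_{rs}$. Put $\partial_{a,\sigma}=\sum_{r,s}(E_{a,\sigma})_{rs}\,\partial/\partial Y_{rs}$. For $J\subset[n]$, let $T^Jf$ be the matrix with entries $(\prod_{a\in J}\partial_{a,\sigma_a})f$. Its rows are indexed by the strings of the positive steps and its columns by those of the negative steps. Let $\M f$ be the square submatrix of $T^{[n]}f$ in which the surplus final bits of the longer concatenation are zero. Its order is $R=2^{\min(|\sigma^+|,|\sigma^-|)}$.

\begin{lemma}\label{word}
(Full rank, after \citealp{lst,valiant}) For $f(Y)=\det Y$, the matrix $\M f$ at $Y=I$ is plus or minus the identity.
\end{lemma}
\begin{proof}
Every cycle of the graph has length $n$ and passes through the merged vertex. Hence $\det(I+\sum_at_aE_{a,\sigma_a})$ equals $1+(-1)^{n-1}t_1\cdots t_n$ if $\sigma^+$ and $\sigma^-$ match, and equals $1$ otherwise.
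\end{proof}

\section{Lower Bounds for Pairwise Antisymmetry}
We will show that $\M$ has full rank on ground states and low rank on pairwise networks. For $M=\binom{q+2}2$ points $\xi_l=(u_l,v_l)$ in the plane, define
\[
\Delta_q(\xi)=\det\big[u_l^iv_l^j\big]_{1\le l\le M,\ i+j\le q}.
\]
This polynomial is homogeneous of degree $\kappa=\sum_{i+j\le q}(i+j)$. Its one-dimensional analogue is the Vandermonde product. In contrast, $\Delta_q$ contains a general determinant:

\begin{lemma}\label{grid}
(Grid) Let $q=2m-1$, and mark the $v$-coordinates of $m^2$ of the points. The $m\times m$ determinant $\det Y$ is a coefficientwise limit of scalar multiples of $\Delta_q$ in which the unmarked coordinates are constants and the marked ones are $s+\tau Y_{rs}$. Consequently, for any word whose graph has $m$ vertices, $\det\M\Delta_q$ is a nonzero polynomial.
\end{lemma}
\begin{proof}
The exponents $i+j\le q$ split into three disjoint sets:
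\[
X_1=\{i\ge m\},\qquad X_2=\{j\ge m+1\},\qquad X_0=\{i\le m-1,\ j\le m\}.
\]
Write $\Delta_X$ for the determinant of the monomials with exponents in $X$. Choose $|X_1|$ unmarked points with $\Delta_{X_1}\ne0$ and multiply their $u$-coordinates by $\lambda$. Choose $|X_2|$ further unmarked points with $\Delta_{X_2}\ne0$ and multiply their $v$-coordinates by $\lambda$. Among sets of the same size, $X_1$ is the unique maximizer of $\sum i$, and $X_2$ is the unique maximizer of $\sum j$. By Laplace expansion, the leading coefficient in $\lambda$ is therefore a nonzero multiple of $\Delta_{X_0}$ at the remaining $m^2+m$ points.

Place the marked points at $(r,t_{rs})$ for $r,s\in[m]$, and the last $m$ points at $(0,s)$ for $s\in[m]$. Let $\ell_1,\dots,\ell_m$ be the Lagrange polynomials of the nodes $1,\dots,m$. Up to a nonzero constant, we may compute $\Delta_{X_0}$ in the basis $\ell_r(u)v^j$, $0\le j\le m$. Column operations replace $\ell_r(u)v^m$ by $\ell_r(u)p_r(v)$, where $p_r(v)=\prod_s(v-t_{rs})$. These $m$ columns vanish at every marked point, so the matrix is block triangular and
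\[
\Delta_{X_0}=c\,\prod_{r}\Big(\ell_r(0)\prod_{s<s'}(t_{rs'}-t_{rs})\Big)\cdot\det[p_r(s)]_{r,s},\qquad c\ne0.
\]
Here $\ell_r(0)\ne0$. For $t_{rs}=s+\tau Y_{rs}$ we have $p_r(s)=-\tau Y_{rs}\prod_{s'\ne s}(s-s')+O(\tau^2)$. Thus
\[
\Delta_{X_0}=c'\tau^m\big(\det Y+O(\tau)\big),\qquad c'\neq0 .
\]
Finally, if $\det\M\Delta_q$ vanished identically, the same would hold for all these restrictions and for their limit, contradicting Lemma~\ref{word}.
\end{proof}

Next we recover $\Delta_q$ by bringing electrons together. A \emph{chart} is an analytic diffeomorphism $\chi$ from a neighbourhood of $0\in\R^d$ onto a region where the orbitals are analytic. We identify the plane with $\R^2\times\{0\}\subset\R^d$. An orbital space $V$ is \emph{$q$-complete} at charts $\chi_1,\dots,\chi_t$ if the $t$ Taylor polynomials of degree $q$ of $\phi(\chi_l(u,v))$ at $0$ can be prescribed arbitrarily by choosing $\phi\in V$.

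\begin{lemma}\label{zoom}
(Coalescence) Let $\Psi$ be the Slater determinant of a space $V$ that is $q$-complete at $\chi_1,\dots,\chi_t$. Place $t$ groups of $M$ electrons at $\chi_l(\tau\xi^l)$ with $\xi^l\in(\R^2)^M$, and let $z$ denote the other electrons. Then
\begin{equation}\label{expansion}
\Psi=\tau^{t\kappa}\Big(\Theta(z)\prod_{l=1}^t\Delta_q(\xi^l)+O(\tau)\Big),
\end{equation}
where $\Theta$ is a nonzero multiple of the Slater determinant of a subspace of $V$. The expansion may be differentiated in $\xi$.
\end{lemma}
\begin{proof}
Expand the rows of the grouped electrons in their convergent Taylor series. A term vanishes if two electrons of one group use the same exponent. The least total degree of $M$ distinct exponents is $\kappa$, attained only by $\{i+j\le q\}$. This gives \eqref{expansion}, where $\Theta$ is the determinant with these $tM$ rows replaced by the vectors of Taylor coefficients. By completeness, $V$ has a basis whose first $tM$ elements are dual to these coefficients and whose other elements are annihilated by them. In this basis $\Theta$ is the Slater determinant of the other elements.
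\end{proof}

All three orbital spaces are $Q$-complete at one chart. For the trap, take the identity chart and the orbitals $u^iv^je^{-|y|^2/2}$. For the Fermi gas, take the identity chart and $\sin^iu\,\sin^jv$. For the ion at $Z=\infty$, take $\chi(u,v,y)=(u,v,y+\sqrt{1-u^2-v^2})$. On the unit sphere, the hydrogenic orbitals without radial nodes give all spherical harmonics of degree at most $Q$, and hence all $u^iv^j$ with $i+j\le Q$.

\subsection{Two-Electron Factors}
We begin with ensembles of the Ansatz of \citet{han}, whose symmetric factors are read out from $W$ pooled features:
\begin{equation}\label{hanform}
\Psi_{\rm Han}(x)=\sum_{k=1}^K\Phi_k\Big(\sum_{i<j}g_k(x_i,x_j)\Big)\prod_{i<j}f_k(x_i,x_j),\qquad g_k(x_i,x_j)\in\R^W .
\end{equation}
Here $\Phi_k$, $g_k$ and $f_k$ are arbitrary smooth functions, with no limit on the networks that compute them.

\begin{theorem}\label{exp}
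(Exponentially many terms) There is $c=c(d)>0$ such that the following holds for all large $Q$. If \eqref{hanform} equals the ground state of the trap on some nonempty open set, then $W\ge cN$ or $K\ge2^{cN}$.
\end{theorem}
\begin{proof}
Take the word $(-3,6,-3)$, for which $m=17$, $R=64$ and $q=33$. Let $p=\lfloor Q/(34d)\rfloor$ and $t=p^d=\Omega(N)$. By Hermite interpolation in each coordinate, polynomials of degree less than $34p$ in each variable have arbitrary Taylor polynomials of degree $33$ at the $t$ points of $[p]^d$. So the orbital space is $33$-complete at the translations to these points.

Apply $\M$ to each of the $t$ groups of electrons. This gives a matrix $\M^{\otimes t}\Psi$ of order $64^t$, whose entries are derivatives of order $3t$. By Lemmas~\ref{grid} and~\ref{zoom} it is invertible somewhere. Since $\Psi$ is analytic, it is invertible at some point $x$ of the given open set.

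We claim that any product $\psi=\prod_{i<j}f_{ij}(x_i,x_j)$ has $\rank\M^{\otimes t}\psi(x)\le32^t$. Upper bounds on rank survive limits, so we may add small constants and assume that no factor vanishes at $x$. Then $\psi=\pm e^h$ near $x$, where $h$ is a sum of two-electron functions. The $3t$ steps move disjoint sets of electrons, so a derivative of $h$ in three different steps is zero. The chain rule gives
\[
\M^{\otimes t}\psi=\psi\sum_\pi\bigotimes_{J\in\pi}T^Jh,
\]
where $\pi$ runs over the partitions of the steps into singletons and pairs.

Group the partitions by the set $C$ of negative steps that are paired with positive steps. There are at most $2^{2t}$ such sets, and $|C|\le t$ because only $t$ steps are positive. For fixed $C$, the sum is the tensor product of a matrix with $8^{|C|}$ columns and a row vector indexed by the other negative steps. Its rank is at most $8^t$, which proves the claim.

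For a term of \eqref{hanform}, only the Taylor polynomial of $\Phi_k$ of degree $3t$ matters at $x$. The Taylor polynomials of the exponentials $y\mapsto e^{\lambda\cdot y}$ span all polynomials of that degree. We may therefore replace $\Phi_k$ by a combination of $\binom{W+3t}{W}$ exponentials, each of which can be absorbed into the pair factors. Comparing ranks gives
\[
K\binom{W+3t}{W}\ge2^t.
\]
If $W\le t/20$, the binomial coefficient is at most $(61e)^{t/20}\le2^{t/2}$, and so $K\ge2^{t/2}$.
\end{proof}

The threshold for $W$ has the right order. Where the $u_i$ are distinct, the $dN$ sums $\sum_iu_i^{j+1}$ and $\sum_ix_{i,l}u_i^j$, with $0\le j<N$ and $2\le l\le d$, are local coordinates. So $W=dN$ and $K=1$ suffice on a small open set.

\subsection{Multi-Electron Functions of Fixed Depth}
The multi-electron functions of \citet{pang} escape Theorem~\ref{exp}, since each factor sees all electrons. For them we use a longer word. The next lemma adapts the induction of \citet{lst} from polynomials to derivatives of networks.

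\begin{lemma}\label{low}
(Low rank) Fix $L$ and put $\epsilon=4^{-L-1}$. For every large integer $b$ there is a word with $n\le\sqrt b$, $|w_a|\le b$ and $2^b\le m\le b2^b$ that has the following property. Every network $\psi$ of depth at most $L$ and size $S\le2^{b^{1+\epsilon}}$ satisfies $\rank\M\psi<R/2$ almost everywhere.
\end{lemma}
\begin{proof}
Let $\gamma=\lfloor b^{2\epsilon}/8\rfloor$, $n_0=2$, $n_j=4\gamma n_{j-1}^2$ and $n=n_{2L}$. Then $4\gamma n=(8\gamma)^{4^L}\le\sqrt b$. Set $w_a=b$ if $w_1+\dots+w_{a-1}\le0$, and $w_a=-\lfloor b/\sqrt2\rfloor$ otherwise. All partial sums lie in $[-b,b]$ and the first is $b$, which gives the bounds on $m$.

For a matrix indexed by the steps in $J$, define the relative rank $\rr=\rank/2^{\sum_{a\in J}|w_a|/2}$. It is subadditive, and multiplicative under tensor products. It is at most $2^{-|w_J|/2}\le1$, where $w_J=\sum_{a\in J}w_a$. If a nonempty $J$ has $i$ positive and $i'$ negative steps, then $|2i^2-i'^2|\ge1$ gives $|i-i'/\sqrt2|\ge1/(2|J|)$. Since $|J|^2\le b/4$, we get
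\begin{equation}\label{imbalance}
|w_J|\ge\frac b{2|J|}-|J|\ge\frac b{4|J|}.
\end{equation}

We next simplify the network. Partition its domain according to the cells of (T1) that contain the arguments of the activations. By (T2), almost every $x$ is interior to one of the finitely many parts. Near such an $x$ we may take all activations to be $C^n$. The matrix $\M\psi(x)$ then depends continuously on the affine coefficients, so we may also assume that no argument of a product vanishes at $x$. Write each product as $\pm\exp\sum\log|\cdot|$. We are left with at most $2S$ activation units and depth at most $2L$.

Put $G=2S(2dn)^n$. We claim that every affine function $f$ of $x$ and of units of depth at most $j$ satisfies
\begin{equation}\label{induction}
\rr(T^Jf(x))\le G^j2^{-\gamma b/2}\qquad\text{whenever }|J|\ge n_j.
\end{equation}
For $j=0$ the matrix is zero. For $j\ge1$, consider a unit $g(f_1,\dots,f_{2d})$ of depth at most $j$. By the chain rule, its matrix $T^J$ is a linear combination of at most $(2dn)^n$ products
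\[
T^{J_1}f_{i_1}\otimes\dots\otimes T^{J_p}f_{i_p},
\]
where $J_1,\dots,J_p$ partition $J$. If some $|J_l|\ge n_{j-1}$, the product has relative rank at most $G^{j-1}2^{-\gamma b/2}$ by induction. Otherwise $p\ge n_j/n_{j-1}$, and \eqref{imbalance} gives $\sum_l|w_{J_l}|\ge bn_j/(4n_{j-1}^2)=\gamma b$. The product then has relative rank at most $2^{-\gamma b/2}$. Summing over products and units proves \eqref{induction}.

Finally, $2^{\sum_a|w_a|/2}\le2^{b/2}R$, so $\rank\M\psi(x)\le2^{b/2}G^{2L}2^{-\gamma b/2}R$. This is less than $R/2$ for large $b$, because $\log G=O(b^{1+\epsilon})$ and $\gamma b=\Omega(b^{1+2\epsilon})$.
\end{proof}

Convergence of the energy does not usually control higher derivatives. Within one architecture it does, by a standard argument of tame geometry:

\begin{lemma}\label{conv}
(Convergence of derivatives) Let $\Psi$ be analytic near a closed cube $U$. If networks $\psi_j$ of one architecture converge to $\Psi$ in $L^2(U)$, then each partial derivative of $\psi_j$ converges in measure to that of $\Psi$.
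\end{lemma}
\begin{proof}
The functions $g_j=\psi_j-\Psi$ on $U$ belong to one tame family. So do their derivatives $\partial g_j$ in a given coordinate, set to zero where they do not exist. Fix $\lambda,\eta>0$. By (T3), on each line in that direction the set where $|g_j|\le\eta$ and $|\partial g_j|>\lambda$ has length at most $2C\eta/\lambda$. Hence
\[
\operatorname{vol}\{|\partial g_j|>\lambda\}\le\operatorname{vol}\{|g_j|>\eta\}+O(\eta/\lambda),
\]
uniformly in $j$. Letting $j\to\infty$ and then $\eta\to0$ shows that $\partial g_j\to0$ in measure. The argument used only tameness and convergence in measure, so it can be iterated.
\end{proof}

We can now prove the main result. Define
\[
S_L(N)=N^{(\log N)^{c_L}},\qquad c_L=4^{-L-3}.
\]

\begin{theorem}\label{main}
(Superpolynomial size) Fix $d\ge2$ and $L$, and let $Q$ be large enough. Let $\Psi$ be the ground state of the trap, of the Fermi gas, or of the ion with $Z\ge Z_0(N,L)$. Then $\Psi$ is not in the $L^2$ closure of any architecture of depth at most $L$ and size at most $S_L(N)$. In particular,
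\[
\inf\E(\psi)>\E_0,
\]
where the infimum runs over the nonzero antisymmetric networks of finite energy in that architecture.
\end{theorem}
\begin{proof}
Take the word of Lemma~\ref{low} for depth $L+1$ and $b=\lfloor\eta\log_2N\rfloor$, with any fixed $0<\eta\le1/(2d)$. For large $N$ we have $q=2m-1\le Q$, and $S_L(N)+d^2N$ is within the size allowed by that lemma.

Write the first $M$ electrons (of one spin, for the ion) in the chart at which the orbitals are $Q$-complete, and denote this substitution by a tilde. By Lemmas~\ref{grid} and~\ref{zoom}, $\M\tilde\Psi$ is invertible at some point. It is therefore invertible on a closed cube $U$, which we can choose away from collisions and the nucleus. For the ion we apply this at $Z=\infty$. Convergence of derivatives then gives invertibility on $U$ for all large $Z$.

Suppose that $\psi_j\to\Psi$ in $L^2$. Then $\tilde\psi_j\to\tilde\Psi$ in $L^2(U)$, and the $\tilde\psi_j$ belong to one architecture of depth at most $L+1$ and size at most $S_L(N)+d^2N$. By Lemma~\ref{conv}, a subsequence of $\M\tilde\psi_j$ converges to $\M\tilde\Psi$ almost everywhere. By Lemma~\ref{low}, the limit has rank less than $R/2$, a contradiction.

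Since $\E_0$ is simple and isolated, $\E(\psi_j)\to\E_0$ would make suitable multiples of $\psi_j$ converge to $\Psi$ in $L^2$. This proves the last statement.
\end{proof}

\textbf{Connection with FermiNet.} For the trap and the Fermi gas, one determinant applied to $N^2$ orbital units is exact. Theorem~\ref{main} lets the pairwise network use the same units. It still forces either the number of terms $K$ or the width in \eqref{pair} to grow faster than every power of $N$.

\textbf{Extension to complex values.} A complex unit is a pair of real units, and a complex product is locally the exponential of a sum of complex logarithms. The proof therefore applies to the real part of a complex network, with the size changed by a constant factor. Since $\Psi$ is real, Theorem~\ref{main} also covers the Vandermonde constructions of \citet{fu} and \citet{carleo} when their symmetric factors have fixed depth.

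\textbf{Necessity of the hypotheses.} For $d=1$, the ground state of the trap is a multiple of $e^{-|x|^2/2}\prod_{i<j}(x_j-x_i)$, so the theorem fails. It also fails at depth $O(\log N)$, where polynomially many sums and products compute a determinant through iterated matrix multiplication \citep{berkowitz}.

\subsection{An Explicit Energy Error}
Theorem~\ref{main} allows arbitrary weights and does not quantify the gap. We now quantify it under a mild bound on the weights. Call a normalized $\psi$ \emph{$B$-regular}, where $B\ge N$, if the following holds for all $0<\rho\le1$. Whenever $\rho\le|x_i|\le N$ and $|x_i-x_j|\ge\rho$ for all $i\ne j$, the function $\psi$ extends holomorphically to the polydisc of radius $\rho/B$ around $x$, and $|\psi|\le e^B$ there.

For example, take \eqref{pair} with Tanh layers on the FermiNet inputs $x_i$, $x_i-x_j$, $|x_i|$ and $|x_i-x_j|$, and with isotropic exponential or Gaussian envelopes. Suppose that its size and weights are at most $\Lambda\ge N$ and its normalizing constant is at most $e^\Lambda$. It is then $B$-regular with $B=\Lambda^{O(L)}$. Indeed, the inputs move by $O(1/B)$ on the polydisc, and each layer enlarges this by at most $\Lambda^{O(1)}$. The arguments of Tanh thus stay in the strip $|\operatorname{Im}|\le\pi/4$, and the output is at most $\exp(\Lambda^{O(1)})$.

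\begin{theorem}\label{quant}
(Energy error) Fix $d\ge2$, $L$ and $0<\delta<1$, and consider the trap with $Q$ large enough. Every antisymmetric $B$-regular network of depth at most $L$ and size at most $S_L(N)$ satisfies
\[
\E(\psi)-\E_0\ge B^{-N^\delta}.
\]
\end{theorem}
\begin{proof}
Use the word from the proof of Theorem~\ref{main}, with $\eta$ to be chosen. Call a quantity \emph{moderate} if it is at most $B^{m^C}$ for a constant $C$ depending only on $d$. Note that $n$, $b$, $M$, $\kappa$ and $\log R$ are bounded by fixed powers of $m$. Matrix norms are Frobenius norms.

\emph{Step 1: a point with robust rank.} By Lemma~\ref{grid}, $\det\M\Delta_q(\xi)\prod_{i<j}|\xi_i-\xi_j|^2$ is a nonzero polynomial of degree less than $X=R\kappa+M^2$. It is therefore nonzero at some $\xi^*\in[X]^{2M}$. The matrix $A=\M\Delta_q(\xi^*)$ is invertible and has integer entries of absolute value at most $M!\,(m^2\kappa)^nX^\kappa$. So $\|A\|$ is moderate and $|\det A|\ge1$. The $\lceil R/2\rceil$-th largest singular value is then at least $1/\|A\|$, which gives
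\begin{equation}\label{far}
\|A-A'\|\ge1/\|A\|\qquad\text{whenever }\rank A'<R/2.
\end{equation}

\emph{Step 2: coalescence in $L^2$.} Let $h(\zeta)\in\mathbb C^N$ be the vector of occupied orthonormal Hermite functions $h_\alpha(\zeta)$. Mehler's formula gives
\[
\sum_\alpha t^{|\alpha|}|h_\alpha(\zeta)|^2\le(\pi(1-t^2))^{-d/2}\exp\Big(\frac{1+t}{1-t}|\operatorname{Im}\zeta|^2\Big).
\]
With $t=1-1/N$, we get $|h(\zeta)|^2\le N^d$ for large $N$, whenever all coordinates of $\operatorname{Im}\zeta$ are at most $1/N$ in absolute value.

Replace the first $M$ rows of $\Psi=(N!)^{-1/2}\det[h(x_i)]$ by a constant $M\times N$ matrix. By Laplace expansion and orthonormality, the result has squared $L^2(dz)$ norm equal to $(N-M)!/N!$ times the sum of the squared moduli of the maximal minors of that matrix. This has two consequences. First, the Cauchy--Binet formula and Hadamard's inequality give $\|\Psi(x_1,\dots,x_M,\cdot)\|\le N^{dM/2}$ for complex $x_i$ as above. Second, $1/\|\Theta\|$ is moderate. Indeed, by triangularity, the minor of the Taylor coefficients of the orbitals $\alpha=(i,j,0,\dots,0)$ with $i+j\le q$ is $\prod_{i+j\le q}\pi^{-d/4}(2^{i+j}/(i!\,j!))^{1/2}$.

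The function $F(\tau)=\tau^n(\M\Psi)(\tau\xi^*,\cdot)$ is entire with values in $L^2(dz)$. By Cauchy's estimate, its norm is moderate on $|\tau|\le1/(2NX)$. By Lemma~\ref{zoom}, its series begins with $\tau^\kappa\Theta A$. Put $\rho=N^{-3}$. Applying Cauchy's estimate to the rest of the series, we find $0<\tau\le\rho/(4X)$, with $1/\tau$ moderate, such that
\begin{equation}\label{close}
\|\tau^{-\kappa}F(\tau)-\Theta A\|_{L^2(dz)}\le\frac{\|\Theta\|}{4\|A\|}.
\end{equation}

\emph{Step 3: a derivative of the error is large.} Let $\Omega$ be the set of $z$ with $\rho\le|z_i|\le N$ and $|z_i-z_j|\ge\rho$ for all $i\ne j$. The function $\Theta/\|\Theta\|$ is the Slater determinant of a subspace of the orbitals. Its one- and two-point densities are therefore at most $|h(y)|^2$ and $|h(y)|^2|h(y')|^2$. Since $\int|y|^2|h(y)|^2dy\le N(Q+d/2)$, its mass outside $\Omega$ is at most $O(N^{d+1}\rho^d)+(Q+d/2)/N=o(1)$. Thus $\|\Theta\|_{L^2(\Omega)}\ge\|\Theta\|/2$.

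For $z\in\Omega$, all electrons of $(\tau\xi^*,z)$ are at distance at least $\tau$ from each other and from the origin. So $\psi$ is analytic there, and the bound of Lemma~\ref{low} holds there by continuity. By \eqref{far},
\[
\|\tau^{n-\kappa}(\M\psi)(\tau\xi^*,z)-\Theta(z)A\|\ge|\Theta(z)|/\|A\|.
\]
Let $g=\psi-\Psi$. Integrating over $\Omega$ and using \eqref{close} gives $\|(\M g)(\tau\xi^*,\cdot)\|_{L^2(\Omega)}\ge\tau^{\kappa-n}\|\Theta\|/(4\|A\|)$. Hence some partial derivative $\partial^\alpha$ of order $n$ in the first $M$ electrons satisfies
\begin{equation}\label{large}
\|\partial^\alpha g(\tau\xi^*,\cdot)\|_{L^2(\Omega)}\ge1/\Gamma_1,\qquad\Gamma_1\text{ moderate}.
\end{equation}

\emph{Step 4: the error is large.} Fix $z\in\Omega$. In the $dM$ coordinates of the first $M$ electrons, $g$ is holomorphic on the polydisc of radius $r=\tau/B$ around $\tau\xi^*$, where it is bounded by $e^B+N^{dN}$. Truncate its Taylor series at degree $D=\lceil B^2\rceil$ in each variable. On the real cube $U$ of side $r$ centred at $\tau\xi^*$, the truncation error is at most $\beta=(e^B+N^{dN})\,dM\,2^{dM-D}$.

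A polynomial $p$ of degree $D$ on an interval of length $r$ satisfies $\|p'\|_\infty\le(2D^2/r)\|p\|_\infty$ by Markov's inequality, and $\|p\|_\infty\le(D+1)r^{-1/2}\|p\|_2$ by Legendre expansion. Applying these bounds in each variable gives
\[
|\partial^\alpha g(\tau\xi^*,z)|\le\Gamma_2\big(\|g(\cdot,z)\|_{L^2(U)}+\beta\big),\qquad
\Gamma_2=\Big(\frac{2D^2}r\Big)^n\Big(\frac{D+1}{\sqrt r}\Big)^{dM},
\]
and $\Gamma_2$ is moderate. Taking norms in $L^2(\Omega)$ and using \eqref{large}, we obtain
\[
\|g\|_{L^2}\ge\frac1{\Gamma_1\Gamma_2}-(2N)^{dN/2}\beta .
\]
Since $m\le bN^\eta$, we can choose $\eta$ so small that $8(\Gamma_1\Gamma_2)^2\le B^{N^\delta}$ for large $N$. The last term above is at most $2^{-B^2/2}$, so $\|\psi-\Psi\|\ge1/(2\Gamma_1\Gamma_2)$. The same holds for $-\psi$. The spectral gap is $1$, and therefore
\[
\E(\psi)-\E_0\ge1-\langle\psi,\Psi\rangle^2\ge\tfrac12\min_\pm\|\psi\pm\Psi\|^2\ge B^{-N^\delta}.\qedhere
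\]
\end{proof}

For Tanh networks with polynomial size and weights, $B$ is polynomial and $\delta$ is arbitrary, so the error is at least $\exp(-N^{o(1)})$. In particular, at fixed depth these networks cannot reach every accuracy $\varepsilon$ with size and weights polynomial in $N$ and $\log(1/\varepsilon)$.

\section{Conclusion}
A pairwise product antisymmetrizes in $O(N^2)$ operations, but it leaves the network to compute the determinant contained in the ground state. At fixed depth this takes superpolynomial size. With two-electron factors and sublinear pooling width, it takes exponentially many terms. No choice of ensemble or tame activation therefore gives a fixed-depth pairwise network of polynomial size that attains all ground-state energies. Either the depth must grow with $N$, or the network must contain an operation such as the determinant.

Our bounds are asymptotic and give no numerical information about small atoms. For ions, we do not estimate the threshold $Z_0$, and neutral atoms are not covered. The error in Theorem~\ref{quant} rules out exponential convergence, but it does not rule out a fixed accuracy at polynomial cost. That question remains open.

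\begin{thebibliography}{99}
\small
\bibitem[Andrews and Forbes(2022)]{af} R.~Andrews and M.~A. Forbes. Ideals, determinants, and straightening: Proving and using lower bounds for polynomial ideals. In \emph{STOC}, 2022.
\bibitem[Berkowitz(1984)]{berkowitz} S.~J. Berkowitz. On computing the determinant in small parallel time using a small number of processors. \emph{Inform. Process. Lett.}, 18:147--150, 1984.
\bibitem[Carleo and Rossi(2026)]{carleo} G.~Carleo and R.~Rossi. A fixed universal determinant is variationally complete for continuum fermions. arXiv:2608.14476, 2026.
\bibitem[Fu(2026)]{fu} L.~Fu. Fermi Sets: Universal and interpretable neural architectures for fermions. arXiv:2601.02508, 2026.
\bibitem[Han et~al.(2019)]{han} J.~Han, L.~Zhang, and W.~E. Solving many-electron Schr\"odinger equation using deep neural networks. \emph{J. Comput. Phys.}, 399:108929, 2019.
\bibitem[Huang et~al.(2023)]{huang} H.~Huang, J.~M. Landsberg, and J.~Lu. Geometry of backflow transformation ansatze for quantum many-body fermionic wavefunctions. \emph{Commun. Math. Sci.}, 21:1447--1453, 2023.
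\bibitem[Kato(1966)]{kato} T.~Kato. \emph{Perturbation Theory for Linear Operators}. Springer, 1966.
\bibitem[Limaye et~al.(2021)]{lst} N.~Limaye, S.~Srinivasan, and S.~Tavenas. Superpolynomial lower bounds against low-depth algebraic circuits. In \emph{FOCS}, 2021.
\bibitem[Pang et~al.(2022)]{pang} T.~Pang, S.~Yan, and M.~Lin. $O(N^2)$ universal antisymmetry in fermionic neural networks. arXiv:2205.13205, 2022.
\bibitem[Pfau et~al.(2020)]{pfau} D.~Pfau, J.~S. Spencer, A.~G. D.~G. Matthews, and W.~M.~C. Foulkes. Ab initio solution of the many-electron Schr\"odinger equation with deep neural networks. \emph{Phys. Rev. Research}, 2:033429, 2020.
\bibitem[Richter-Powell et~al.(2023)]{sortlet} J.~Richter-Powell, L.~Thiede, A.~Aspuru-Guzik, and D.~Duvenaud. Sorting out quantum Monte Carlo. arXiv:2311.05598, 2023.
\bibitem[Speissegger(1999)]{speissegger} P.~Speissegger. The Pfaffian closure of an o-minimal structure. \emph{J. Reine Angew. Math.}, 508:189--211, 1999.
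\bibitem[Syed et~al.(2026)]{syed} A.~Syed, A.~Nambiar, and J.~W. Siegel. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377, 2026.
\bibitem[Valiant(1979)]{valiant} L.~G. Valiant. Completeness classes in algebra. In \emph{STOC}, 1979.
\bibitem[van~den Dries and Miller(1996)]{dm} L.~van~den Dries and C.~Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.}, 84:497--540, 1996.
\bibitem[Wang et~al.(2025)]{wang} Y.~Wang, Y.~Hu, and X.~Liu. Lower bound on the representation complexity of antisymmetric tensor product functions. arXiv:2501.05958, 2025.
\bibitem[Ye et~al.(2024)]{ye} H.~Ye, R.~Li, Y.~Gu, Y.~Lu, D.~He, and L.~Wang. $\tilde O(N^2)$ representation of general continuous anti-symmetric function. arXiv:2402.15167, 2024.
\bibitem[Zweig and Bruna(2022)]{zweig} A.~Zweig and J.~Bruna. Towards antisymmetric neural Ansatz separation. arXiv:2208.03264, 2022.
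\end{thebibliography}
\end{document}
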